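# Hidden Types in Markov Chains: Certainty Intervals without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

A certainty interval is the range of the discounted value of a Markov chain as its transition matrix varies over an uncertainty set. We ask what this interval becomes when the data constrain one-step transition frequencies but the process need not be Markov. We assume a population in steady state with a known state distribution, from which a cohort is drawn according to current state. For every polyhedral uncertainty set, row-wise or not, the endpoints can be computed to within a fraction $\epsilon$ of the range of possible discounted rewards, in time polynomial in $1/\epsilon$ and the input length. If the process is limited to a fixed number $M$ of hidden types per state, including the Markov case $M=1$, approximation within a small constant is NP-hard. We also determine how many types matter. For discount factors $\alpha\ge 1/2$, the worst-case normalized loss from allowing only $M$ types has exact order $\min\{1/M,\ 1/((1-\alpha)M^2)\}$. The upper bound does not depend on the number of states and is achieved by one convex program.

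## 1 Introduction

Goh et al. (2018) measure the effect of data uncertainty in a cost-effectiveness model by a *certainty interval*, the range of the model's net present value (NPV) over a set of transition matrices. They show that the interval is tractable when the set is row-wise, and NP-hard to compute when the matrices must also be doubly stochastic.

Every model in such an interval is Markov. The authors examine this restriction in their §5.2, where they split polyps into two unobserved types, one of which escapes repeated testing. Many other forms of hidden heterogeneity are equally consistent with one-step data. This suggests a question: *What is the certainty interval over all hidden structures that reproduce the data, and how many hidden types are needed to reach its endpoints?*

We answer both parts for data that describe the one-step transitions of a steady-state population with a known state distribution.

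### 1.1 Contributions

First, dropping the Markov assumption removes the need for row-wise structure. For any polyhedral uncertainty set, linear programming gives a fully polynomial additive approximation scheme for the endpoints, even when the discount factor is part of the input (Theorem 3). Unless P = NP, no such scheme exists for any fixed number of types, and the endpoints cannot be computed exactly in polynomial time (Proposition 1).

Second, we find the price of using only $M$ types. Define

$$\delta(M,\alpha):=\min\left\{\frac1M,\ \frac1{(1-\alpha)M^2}\right\}.$$

In the normalization of §3, $M$ types always come within $8\,\delta(M,\alpha)$ of either endpoint (Theorem 1). For every $M$ and every $\alpha\ge1/2$, this is sharp up to an absolute constant (Theorem 2). Accuracy $\epsilon$ therefore needs, in the worst case, order $\epsilon^{-1/2}$ types at a fixed discount factor and order $\epsilon^{-1}$ types uniformly over discount factors.

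### 1.2 Organization of the Paper

Earlier work is discussed in §2. The model and the hardness results are in §3, and the main theorems are in §4. A small example follows in §5, and §6 concludes. The Appendix contains the proofs.

## 2 Related Literature

Tractable models of transition uncertainty usually rely on a product structure (Iyengar 2005, Nilim and El Ghaoui 2005, Goyal and Grand-Clément 2023). For general polytopes, evaluation is NP-hard (Wiesemann et al. 2013, Goh et al. 2018). Suilen and Pérez (2026) give a recent complexity classification. In these models, the transition law at every history must be admissible. We constrain only its average over the population.

Hidden types go back to the mover–stayer model of Blumen et al. (1955), and our $M$-type processes are lifts in the sense of Chen et al. (1999). Lam (2018) bounds the effect of small amounts of serial dependence. Optimizing over all stationary processes is the subject of ergodic optimization (Jenkinson 2019), and Hajek (1985) solves a problem of this kind for binary sequences. The direct computational method optimizes over the laws of paths of length about $\log(1/\epsilon)/(1-\alpha)$, and its size is exponential in that length. We know of no earlier polynomial scheme for our problem, and no earlier sharp bound on the number of types.

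Several tools are borrowed. Lemma 1 is a discounted form of the saddle-point principle for non-reversible chains (Gaudillière and Landim 2014). Theorem 3 uses continuation values as states, as in Phelan and Townsend (1991), and unbiased rounding to a grid, as in Kushner and Dupuis (2001). Theorem 2 uses a variance recursion of the kind in Sobel (1982). It also builds on the observation of Aldous and Shepp (1987) that a chain with few states is a poor clock.

### Notation

We write $\beta:=1-\alpha$ and $\|Y\|:=(\mathbb E Y^2)^{1/2}$. Stationary processes are indexed by $\mathbb Z$ and need not be ergodic.

## 3 Model

Fix states $\mathcal X=\{1,\dots,N\}$, rewards $r\in\mathbb R^N$, an initial distribution $\pi_0$, and a discount factor $\alpha\in(0,1)$.

**Assumption 1** *The uncertainty set $\mathcal P$ is a nonempty compact convex set of stochastic matrices. There is a known distribution $\mu>0$ with $\mu'P=\mu'$ for every $P\in\mathcal P$.*

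The hard instances of Goh et al. satisfy this with $\mu$ uniform. No row-wise structure is required.

A stationary process $X$ on $\mathcal X$ is *admissible* if, for some $P\in\mathcal P$, we have $\mathbb P(X_0=i,X_1=j)=\mu_iP_{ij}$ for all $i,j$. The cohort takes a fraction $\pi_{0i}$ of its members at random from those currently in state $i$. With $a_i:=\pi_{0i}/\mu_i$, its NPV is

$$f(X):=\sum_{t\ge0}\alpha^t\,\mathbb E[a(X_0)r(X_t)].\tag{1}$$

If $X$ is Markov, this equals $\pi_0'(I-\alpha P)^{-1}r$.

### 3.1 Structure of Hidden Types

We say that $X$ *has $M$ types* if it is the first coordinate of a stationary Markov chain $Z$ on $\mathcal X\times\{0,\dots,M-1\}$. An individual's type may change over time.

Let $\overline f_M$ be the supremum of (1) over admissible processes with $M$ types, and let $\overline f_\infty$ be the supremum over all admissible processes. Then $\overline f_1\le\overline f_2\le\dots\le\overline f_\infty$, and $\overline f_1$ is the upper endpoint of Goh et al. Replacing $r$ by $-r$ gives the lower endpoints, so we treat only the upper ones.

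Let $A:=\max a-\min a$ and $R:=\max r-\min r$. If $AR=0$, then $f$ is constant, so assume $AR>0$. Put $\hat a:=(a-\min a)/A$ and $\hat r:=(r-\min r)/R$, and define the *normalized value*

$$F(X):=\beta\sum_{t\ge0}\alpha^t\,\mathbb E[\hat a(X_0)\hat r(X_t)]\in[0,1].\tag{2}$$

Every admissible process has marginal $\mu$, so $f=\text{const}+(AR/\beta)F$. We define $\overline F_M$ and $\overline F_\infty$ accordingly.

### 3.2 Complexity Analysis

**Proposition 1** *There is an absolute constant $c>0$ such that the following hold for every fixed rational $\alpha\in(0,1)$.*

*(a) For every fixed $M\ge1$, it is NP-hard to approximate $\overline F_M$ within $c\alpha^2/M^2$ when $\mathcal P$ is a rational polytope.*

*(b) It is NP-hard to decide whether $\overline f_\infty$ is at least a given rational number, even when $\mathcal P$ is a single matrix.*

A general polynomial method must therefore allow both some error and a growing number of types.

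## 4 Analysis

Let $M\ge2$ and $n:=M-1$. Let $\mathcal W_M$ be the set of probability distributions $W$ on pairs $(z,z')=((i,m),(j,m'))$ that have equal marginals and satisfy $\sum_{m,m'}W_{zz'}=\mu_iP_{ij}$ for some $P\in\mathcal P$. This set is compact and convex. Each of its elements is the law of $(Z_0,Z_1)$ for a stationary Markov chain $Z$, and so defines an admissible $M$-type process.

### 4.1 Formulation as a Semi-infinite Optimization Problem

The value $F$ is generally not concave in $W$. We obtain a concave lower bound by giving each type a fixed numerical label. For $z=(i,m)$, let $p_z:=-\tfrac12+2m/n$. For $q\in\mathbb R^{NM}$, define

$$L_W(q):=\sum_{z,z'}W_{zz'}\Big[\beta\hat a_i(p_z-q_z)+\beta\hat r_i(p_z+q_z)-(p_z+q_z)\big(p_z-q_z-\alpha(p_{z'}-q_{z'})\big)\Big].$$

Consider the problem

$$\theta_M:=\max\{\theta:\ W\in\mathcal W_M,\ \ \beta\theta\le L_W(q)\ \ \forall q\in\mathbb R^{NM}\}.\tag{3}$$

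The expression $L_W(q)-\beta\theta$ is quadratic in $q$, with coefficients linear in $(W,\theta)$. Its nonnegativity is thus a single linear matrix inequality of order $NM+1$. When $\mathcal P$ has a semidefinite representation, (3) is a semidefinite program.

**Theorem 1** *Under Assumption 1, an optimal $W$ in (3) defines an $M$-type process with $F\ge\theta_M$, and*

$$\overline F_\infty\le\theta_M+\min\left\{\frac3{M-1},\ \frac2{\beta(M-1)^2}\right\}.$$

*Consequently, $\overline F_\infty-\overline F_M\le8\,\delta(M,\alpha)$ for every $M\ge1$.*

The proof shows what a type should record. It is one number: the average of the individual's discounted past cohort weight and discounted future reward.

Problem (3) also approximates $\overline F_M$ itself. By Proposition 1(a), at a fixed $\alpha$ no polynomial algorithm improves on its guarantee by more than a constant factor, unless P = NP.

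### 4.2 A Matching Lower Bound

**Theorem 2** *For every $M\ge1$ and $\alpha\in(0,1)$, there is an instance in which $\mathcal P$ is a single matrix and*

$$\overline F_\infty-\overline F_M\ge2\cdot10^{-6}\,\alpha^2\,\delta(M,\alpha).$$

In this instance, the best process moves its continuation value in very small steps while repeatedly visiting one state. With $M$ types at that state, the same distance must be covered in at most $M$ jumps. We have not optimized the constant.

### 4.3 A Fully Polynomial Scheme

In units of NPV, the error in Theorem 1 is proportional to $A$, which is large when the cohort comes from rare states. A second formulation depends only logarithmically on $\kappa:=\max_i a_i$.

Let $G(m\mid i,m')$ be the probability of obtaining $m/n$ when $\beta\hat r_i+\alpha m'/n$ is rounded at random, without bias, to a neighboring multiple of $1/n$. Define

$$\lambda_M:=\max\Big\{\sum_{z,z'}W_{zz'}\,a_i\frac mn:\ \ W\in\mathcal W_M,\ \ W_{(i,m),(j,m')}=y_{ijm'}\,G(m\mid i,m'),\ \ y\ge0\Big\},\tag{4}$$

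and put $f_M^*:=(\min r+R\lambda_M)/\beta$.

**Theorem 3** *Under Assumption 1, $\overline f_\infty\le f_M^*$. An optimal $W$ in (4) defines an $M$-type process with*

$$f\ge f_M^*-\frac{2R}{\beta}\sqrt{\frac{\ln\kappa}{M-1}}.$$

*If all data are rational and $\mathcal P$ is a polytope given by linear inequalities, then $\overline f_\infty$ can be computed within $\epsilon R/(1-\alpha)$ in time polynomial in $1/\epsilon$ and the binary input length.*

Applying (4) to $r$ and $-r$ gives an interval that contains the NPV of every admissible process.

### 4.4 Generalizations

A model with death can be closed by routing the dead through $T$ zero-reward states and back to the entry states. For a living cohort, this changes the NPV by at most $\alpha^T\max|r_i|/\beta$. Data on longer stretches of history can be used by treating windows of consecutive states as the states.

## 5 Application: Time in Remission

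Let state 1 be remission and state 2 active disease. Suppose $P$ is known exactly, and let $\pi_0=r=(1,0)'$. With $d_t:=\mathbb P(X_0\ne X_t)$, stationarity gives

$$f=\frac1\beta-\frac1{2\mu_1}\sum_t\alpha^td_t,\qquad d_t+d_{t+1}\ge\mathbb P(X_t\neq X_{t+1})=2\mu_1P_{12}.$$

Multiplying the inequality by $\alpha^{t+1}$ and summing over $t\ge0$ yields

$$f\le\frac1{1-\alpha}-\frac{\alpha P_{12}}{1-\alpha^2}.$$

Equality holds when a fraction $2\mu_1P_{12}$ of the population alternates between the states and everyone else stays put.

For $P_{12}=P_{21}=0.1$ and $\alpha=0.97$, the Markov certainty interval is the single point 18.9 years, whereas $\overline f_\infty=31.7$ years. The Markov assumption can thus matter greatly even without sampling error. Two types reach this endpoint, but by Theorem 2 no fixed number does so in general.

## 6 Conclusion

For a steady-state population with a known state distribution, the certainty interval over all hidden structures can be approximated efficiently for any polyhedral uncertainty set. It contains the Markov interval and can be much wider, so it does not solve the NP-hard Markov problem. For $\alpha\ge1/2$, we have determined the worst-case loss from a given number of types up to an absolute constant. The best constants, and the best dependence on $\kappa$ for rare cohorts, remain open.

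## Appendix: Proofs

We abbreviate $\hat a_t:=\hat a(X_t)$ and $\hat r_t:=\hat r(X_t)$.

### Proof of Proposition 1

**(a)** By the PCP theorem (Arora et al. 1998), there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a fraction $\eta$ of the clauses.

Take such a formula with $k$ clauses. Let $\mathcal Y$ be the polytope of $[0,1]$-valued assignments in which the literal values of each clause sum to at least 1. It contains the assignment that is $1/2$ everywhere.

For each literal occurrence, with value $\ell$, create two *hub* states with parameters $\vartheta=\ell$ and $\vartheta=1-\ell$. Add *spoke* states $s=1,\dots,2M$. The one-step frequency between a hub and spoke $s$, in each direction, is $\vartheta/(12kM)$ for odd $s$ and $(1-\vartheta)/(12kM)$ for even $s$. There are no other transitions.

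Each hub has mass $1/(12k)$ and each spoke has mass $1/(4M)$, whatever the assignment. So $\mathcal Y$ defines a polytope $\mathcal P$ satisfying Assumption 1. Let $\hat a=\hat r$ equal $s/(2M)$ at spoke $s$ and 0 at hubs, by taking $r=\hat r$ and $\pi_{0i}\propto\mu_i\hat a_i$.

Odd $t$ contribute nothing to (2). Hence

$$F=\frac{\mathbb E\hat a_0^2}{1+\alpha}-\frac\beta2\sum_{t=2,4,\dots}\alpha^t\,\mathbb E(\hat a_0-\hat a_t)^2.\tag{5}$$

Under a satisfying assignment, each hub is used by exactly $M$ spokes. Let the type at a hub record the last spoke, and let the process return to that spoke. This $M$-type process is admissible and makes the sum in (5) vanish.

In the other case, take any point of $\mathcal Y$ and round it to a nearest Boolean assignment. Before rounding, a violated clause had all literal values at most $1/2$ and one at least $1/3$. So at least $2\eta k$ hubs have $\vartheta\in[1/3,2/3]$.

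In an $M$-type process, $\hat a_0$ and $\hat a_t$ are independent given $Z_1$ for $t\ge2$. Thus

$$\mathbb E(\hat a_0-\hat a_t)^2\ge V:=\|\hat a_0-\mathbb E[\hat a_0\mid Z_1]\|^2.$$

At any one hub, $\mathbb E[\hat a_0\mid Z_1]$ takes at most $M$ values. At least $M$ spoke values are at distance $1/(4M)$ or more from all of them. Therefore

$$V\ge2\eta k\cdot M\cdot\frac1{36kM}\cdot\frac1{16M^2}=\frac{\eta}{288M^2}.$$

By (5), the two cases differ in $\overline F_M$ by at least $\alpha^2V/4$. We may take $c=\eta/3000$.

**(b)** We reduce from PARTITION (Karp 1972), which asks whether positive integers $s_1,\dots,s_k$ admit signs with $\sum_l\sigma_ls_l=0$.

Use states $l$ and $(l,\pm1)$ for $l=1,\dots,k$. State $l$ moves to $(l,\pm1)$ with equal probabilities, and both of these move to $l+1$, cyclically. Let $C:=1/\max_l s_l$ and set

$$a_l=1,\quad r_l=0,\quad a_{(l,\sigma)}=1+C\sigma s_l\alpha^{2l},\quad r_{(l,\sigma)}=-\sigma s_l\alpha^{-2l}.$$

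Then $a\ge0$, $\mu'a=1$ and $\mu'r=0$.

Condition on $X_0=1$, and let $S_j$ be the signed sum chosen on lap $j$. The sequence $(S_j)$ is stationary. With $\gamma:=\alpha^{2k}$ and $B_j:=\sum_{i\ge0}\gamma^iS_{j+i}$, expanding (1) gives

$$f=-\frac C{4k}\Big(\sum_ls_l^2+\mathbb ES_0^2+2\sum_{j\ge1}\gamma^j\,\mathbb ES_0S_j\Big)=-\frac C{4k}\Big(\sum_ls_l^2+(1-\gamma^2)\|B_0\|^2\Big).$$

If a balanced sign vector exists, repeat it or its negative forever, each with probability $1/2$ and with uniform phase. This process is admissible and has $B_0=0$. Otherwise, every admissible process has $1\le\|S_0\|=\|B_0-\gamma B_1\|\le2\|B_0\|$. So $\overline f_\infty\ge-\frac C{4k}\sum_ls_l^2$ exactly when a partition exists. $\square$

### A saddle-point identity

For an admissible $X$, define the $[0,1]$-valued processes

$$x_t:=\beta\sum_{s\ge0}\alpha^s\hat a_{t-s},\qquad v_t:=\beta\sum_{s\ge0}\alpha^s\hat r_{t+s},$$

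and put $p^*:=(x+v)/2$ and $q^*:=(x-v)/2$. For bounded processes that are jointly stationary with $X$, let

$$\mathcal L(p,q):=\mathbb E\Big[\beta\hat a_0(p_0-q_0)+\beta\hat r_0(p_0+q_0)-(p_0+q_0)\big(p_0-q_0-\alpha(p_1-q_1)\big)\Big],$$

$$D(h):=\mathbb E[h_0^2-\alpha h_0h_1]=\beta\|h_0\|^2+\tfrac\alpha2\|h_1-h_0\|^2.$$

**Lemma 1** *For all such processes $g$ and $h$,*

$$\mathcal L(p^*+h,\ q^*+g)=\beta F(X)-D(h)+D(g)+\alpha\,\mathbb E[g_0(h_1-h_{-1})].\tag{6}$$

*Suppose $X$ has $M$ types and $g_t,h_t$ are functions of $Z_t$. Then (6) also holds with $x_t,v_t$ replaced by their conditional expectations given $Z_t$.*

*Proof.* We have $v_0=\beta\hat r_0+\alpha v_1$ and $x_1=\beta\hat a_1+\alpha x_0$. So, for jointly stationary $\xi$ and $\nu$,

$$\mathbb E[\xi_0(v_0-\alpha v_1)]=\beta\,\mathbb E[\xi_0\hat r_0],\qquad \mathbb E[x_0(\nu_0-\alpha\nu_1)]=\beta\,\mathbb E[\hat a_0\nu_0].$$

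By the Markov property, both identities survive the replacement when $\xi_t$ and $\nu_t$ are functions of $Z_t$. Use them with $\xi=x+h+g$ and $\nu=h-g$. The left side of (6) becomes

$$\beta\,\mathbb E[\hat a_0v_0]-\mathbb E\big[(h_0+g_0)\big(h_0-g_0-\alpha(h_1-g_1)\big)\big].$$

Expanding, with $\mathbb E[\hat a_0v_0]=F$ and $\mathbb E[h_0g_1]=\mathbb E[h_{-1}g_0]$, gives (6). $\square$

### Proof of Theorem 1

Let $(W,\theta)$ be feasible in (3), and let $Z$ be the chain defined by $W$. Apply the second part of Lemma 1 with $g=0$ and $h_t=p_{Z_t}-p_t^*$. Here $q_t^*$ is a function of $Z_t$, so $\beta\theta\le L_W(q^*)=\beta F-D(h)\le\beta F$. This proves the first claim.

Now fix any admissible $X$. We will construct types $m_t$ that are jointly stationary with $X$. Let $Z_t:=(X_t,m_t)$, which need not be Markov, and let $W\in\mathcal W_M$ be the law of $(Z_0,Z_1)$. For any $q\in\mathbb R^{NM}$, the first part of Lemma 1 shows that $L_W(q)$ equals the right side of (6), with

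$$h_t=p_{Z_t}-p_t^*,\qquad g_t=q_{Z_t}-q_t^*.$$

We bound this from below, uniformly in $q$, for two constructions.

*Nearest label.* Let $p_{Z_t}$ be the label nearest to $p_t^*\in[0,1]$, so that $|h_t|\le1/n$. Stationarity gives

$$\mathbb E[g_0(h_1-h_{-1})]=-\mathbb E[(g_1-g_0)(h_0+h_1)].$$

Since $D(g)\ge\frac\alpha2\|g_1-g_0\|^2$, the last two terms of (6) sum to at least $-\frac\alpha2\|h_0+h_1\|^2$. Also $D(h)+\frac\alpha2\|h_0+h_1\|^2=(1+\alpha)\|h_0\|^2$. Hence

$$L_W(q)\ge\beta F(X)-2/n^2.\tag{7}$$

*Random thresholds.* Let $U_1,\dots,U_n$ be independent and uniform on $[-\frac12,\frac32]$. They are independent of $X$ and are drawn once for all times. Let $m_t:=\#\{l:U_l\le p_t^*\}$.

Given $X$, the process $p_{Z_t}$ is the average of $n$ independent copies of $-\frac12+2\cdot\mathbf 1\{U\le p_t^*\}$. Each copy has mean $p_t^*$ and variance at most 1. Its increment has second moment $2|p_1^*-p_0^*|$, which is at most $2\beta$ because $x$ and $v$ each move by at most $\beta$ per step. Therefore

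$$\|h_0\|^2\le1/n,\qquad\|h_1-h_0\|^2\le2\beta/n,\qquad D(h)\le2\beta/n.$$

Let $\mathcal G$ be generated by $m_0$ and the whole path $X$. Given $\mathcal G$, the thresholds on each side of $p_0^*$ are uniform on that side. For $s=\pm1$ and $\Delta:=p_s^*-p_0^*$, counting the thresholds crossed gives

$$\mathbb E[p_{Z_s}-p_{Z_0}\mid\mathcal G]=\begin{cases}\Delta\,(\frac32-p_{Z_0})/(\frac32-p_0^*),&\Delta\ge0,\\[2pt] \Delta\,(\frac12+p_{Z_0})/(\frac12+p_0^*),&\Delta<0.\end{cases}$$

Both denominators are at least $1/2$. Subtracting $\Delta$ gives $\mathbb E[h_s\mid\mathcal G]=(1-c_s)h_0$ with $0\le c_s\le2\beta$. So $|\mathbb E[h_1-h_{-1}\mid\mathcal G]|\le2\beta|h_0|$.

Since $g_0$ is $\mathcal G$-measurable, the last two terms of (6) sum to at least

$$\beta\,\mathbb E\big[g_0^2-2|g_0||h_0|\big]\ge-\beta\|h_0\|^2\ge-\beta/n.$$

Hence

$$L_W(q)\ge\beta F(X)-3\beta/n.\tag{8}$$

Taking the supremum over $X$ in (7) and (8) proves the displayed bound. The final claim follows from $n\ge M/2$ when $M\ge2$, and from $0\le F\le1$ when $M=1$. $\square$

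### Proof of Theorem 2

The proof has four steps. Let $\gamma:=\alpha^2$, $b:=1-\gamma$ and $K:=\max\{32M,\lceil1/b\rceil\}$.

*Step 1: the instance.* Take a directed cycle $J_0,I_0,J_1,I_1,\dots,J_{2K-1},I_{2K-1}$ of alternating *junctions* and *links*. Merge $J_0,\dots,J_K$ into one state, the *hub*. Let $X^\circ$ be the image of the deterministic walk around the cycle, started uniformly. Let $\mathcal P$ consist of its one-step matrix.

For $0\le k\le2K$, put $\phi_k:=\min\{k,2K-k\}/K$. Define functions $\rho$ and $\omega$ that vanish at junctions and take the following values at link $I_k$:

$$\rho_k:=\frac{\phi_k-\gamma\phi_{k+1}}b,\qquad\omega_k:=\frac{\phi_{k+1}-\gamma\phi_k}b.$$

Both lie in $[-1,2]$, because $Kb\ge1$. Take $r=\rho$ and $\pi_{0i}\propto\mu_i(1+\omega(i))$. Then $F=\text{const}+c'\Phi$ for some $c'\ge1/9$, where

$$\Phi:=\beta\sum_t\alpha^t\,\mathbb E[\omega(X_0)\rho(X_t)].$$

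*Step 2: the value as a tracking error.* From now on, condition on $X_0$ being a junction. Let $Y_t$ be the index of the link $X_{2t+1}$, and let $w_t:=b\sum_{s\ge0}\gamma^s\rho_{Y_{t+s}}$. These sequences are stationary, and

$$\Phi=\frac{\mathbb E[\omega_{Y_0}w_0]}{2(1+\alpha)},\qquad w_t-\phi_{Y_t}=\gamma(w_{t+1}-\phi_{Y_t+1}).\tag{9}$$

Squaring $w_0-b\rho_{Y_0}=\gamma w_1$ gives $(1+\gamma)\mathbb Ew_0^2=2\,\mathbb E[\rho_{Y_0}w_0]-b\,\mathbb E\rho_{Y_0}^2$. Since $(1+\gamma)\phi_k=\rho_k+\gamma\omega_k$, it follows that

$$(1+\gamma)\|w_0-\phi_{Y_0}\|^2=\text{const}-2\gamma\,\mathbb E[\omega_{Y_0}w_0].$$

Put $\mathcal E:=\|w_1-\phi_{Y_0+1}\|^2$. By (9), $\Phi=\text{const}-\frac{\gamma(1+\gamma)}{4(1+\alpha)}\mathcal E$. Iterating (9) shows that $\mathcal E=0$ for $X^\circ$. So every admissible $X$ satisfies

$$F(X^\circ)-F(X)\ge\alpha^2\mathcal E/72.\tag{10}$$

We show that every admissible $M$-type process has

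$$\mathcal E\ge\frac1{96KbM}.\tag{11}$$

*Step 3: a small error forces small increments.* Let $u_t:=\mathbb E[w_t\mid Z_{2t}]$. By the Markov property, $w_1-u_1$ is orthogonal to every function of $(Z_0,Z_1,Z_2)$. Hence $\mathcal E=\sigma^2+\tau^2$, where $\sigma:=\|w_1-u_1\|$ and $\tau:=\|u_1-\phi_{Y_0+1}\|$.

Let $\zeta:=b\rho_{Y_0}+\gamma u_1-u_0$. The decomposition $w_0-u_0=\zeta+\gamma(w_1-u_1)$ is orthogonal, so $\|\zeta\|^2=(1-\gamma^2)\sigma^2\le2b\sigma^2$. Moreover,

$$u_1-u_0=\zeta+b(u_1-\phi_{Y_0+1})+(\phi_{Y_0+1}-\phi_{Y_0}).$$

The triangle and Cauchy–Schwarz inequalities give

$$\|u_1-u_0\|\le\sqrt{2b}\,\sigma+b\tau+1/K\le\sqrt{3b\mathcal E}+1/K.\tag{12}$$

*Step 4: few types force large increments.* Let $\mathbb E^\circ$ denote expectation given $Y_{-1}=2K-1$, an event of probability $1/(2K)$. We use three standard facts of Poincaré and Kac, none of which needs ergodicity:

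- The event recurs almost surely.
- Shifting to its next occurrence preserves the conditional law.
- For a nonnegative stationary sequence, the conditional expected sum up to the next occurrence is at most $2K$ times its mean.

The links $I_K,\dots,I_{2K-1}$ are always traversed consecutively. On the conditioning event, (9) therefore gives

$$w_{-j}=\phi_{2K-j}+\gamma^jw_0,\qquad 0\le j\le K.\tag{13}$$

Let $\bar w:=\mathbb E^\circ w_0$, which equals $\mathbb E^\circ u_0$ by the orthogonality in Step 3. If $|\bar w|\ge1/4$, these links alone contribute

$$\mathcal E\ge\frac1{2K}\sum_{j=0}^{K-1}\gamma^{2j}\,\bar w^2\ge\frac{1-e^{-2}}{64Kb},$$

which implies (11).

Suppose instead that $|\bar w|<1/4$. Let $T$ be the first $t\ge1$ with $Y_{t-1}=K$. The junctions $X_0,X_2,\dots,X_{2T-2}$ all equal the hub, and $X_{2T}=J_{K+1}$. The conditioning event next occurs at index $T+K-1$. By shift invariance and (13),

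$$\mathbb E^\circ u_T=\mathbb E[u_0\mid X_0=J_{K+1}]=\mathbb E[w_0\mid X_0=J_{K+1}]=1-\tfrac1K+\gamma^{K-1}\bar w.$$

Thus $\mathbb E^\circ[u_T-u_0]\ge1/2$.

The sequence $u_0,\dots,u_T$ takes at most $M+1$ values. Erasing its loops leaves at most $M$ of its increments, and these sum to $u_T-u_0$. By the third fact and Cauchy–Schwarz,

$$\|u_1-u_0\|^2\ge\frac1{2K}\,\mathbb E^\circ\sum_{t=0}^{T-1}(u_{t+1}-u_t)^2\ge\frac{\mathbb E^\circ(u_T-u_0)^2}{2KM}\ge\frac1{8KM}.$$

Since $K\ge32M$, we have $1/K\le\frac12(8KM)^{-1/2}$. So (12) gives $3b\mathcal E\ge1/(32KM)$, which is (11).

Finally, $Kb\le64\max\{M\beta,1\}$. By (10) and (11), the gap is at least $\alpha^2\delta(M,\alpha)/(72\cdot96\cdot64)\ge2\cdot10^{-6}\alpha^2\delta(M,\alpha)$. $\square$

### Proof of Theorem 3

Since $\mu'a=1$, we have $f(X)=(\min r+R\,\mathbb E[a(X_0)v_0])/\beta$. Write $u_t:=m_t/n$.

For the upper bound, fix an admissible $X$ and an integer $T\ge1$. Put $m_T=0$, and draw $m_{T-1},\dots,m_0$ in turn from $G(\cdot\mid X_t,m_{t+1})$, using fresh randomness. The rounding is unbiased, so $\mathbb E[u_t\mid X]=v_t-\alpha^{T-t}v_T$.

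Average the laws of $((X_t,m_t),(X_{t+1},m_{t+1}))$ over $0\le t<T$. The result satisfies the constraints of (4), except that its two marginals may differ by up to $1/T$ in each coordinate. Its objective value tends to $\mathbb E[a(X_0)v_0]$ as $T\to\infty$. Any limit point is feasible, so $f(X)\le f_M^*$.

For the lower bound, let $Z$ be the chain defined by an optimal $W$. Put $d_t:=u_t-\beta\hat r_t-\alpha u_{t+1}$, so that

$$u_0-v_0=\sum_{t\ge0}\alpha^td_t.$$

By the Markov property and the form of $W$, the law of $m_t$ given $X_t,Z_{t+1},Z_{t+2},\dots$ is $G(\cdot\mid X_t,m_{t+1})$. So $d_t$ has conditional mean zero and $|d_t|\le1/n$. The number being rounded lies within $\beta$ of the grid point $u_{t+1}$, so the conditional variance of $d_t$ is at most $\beta/n$.

We use $e^y\le1+y+y^2$ for $|y|\le1$ and integrate out $d_0,d_1,\dots$ in that order. For $0<s\le n$, this gives

$$\mathbb E\,e^{s(u_0-v_0)}\le\exp\Big(\frac{s^2\beta}{n}\sum_{t\ge0}\alpha^{2t}\Big)\le e^{s^2/n}.$$

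Jensen's inequality, under the probability measure with density $a(X_0)\le\kappa$, now gives

$$s\,\mathbb E[a(X_0)(u_0-v_0)]\le\ln\kappa+s^2/n.$$

Here $\kappa>1$, because $A>0$. If $\ln\kappa\le n$, choose $s=\sqrt{n\ln\kappa}$ to obtain

$$\lambda_M-\mathbb E[a(X_0)v_0]\le2\sqrt{(\ln\kappa)/n}.$$

If $\ln\kappa>n$, the same inequality holds because $\lambda_M\le1$.

For the last claim, take $n=\lceil4\lceil\log_2\kappa\rceil/\epsilon^2\rceil$. This is polynomial in $1/\epsilon$ and the input length, so (4) is a rational linear program of polynomial size. $\square$
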